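# How Large Must a Convex Penalty Be to Profit from Heredity?

Claude

*Autonomous unpublished manuscript*

## Abstract

The VANISH method of Radchenko and James (2010) fits an interaction model by applying coordinate descent to a convex criterion, and the descent can stall before reaching the minimum. We ask whether some convex criterion, minimized exactly, could do as well as the stalled algorithm. With $p$ predictors, $s$ detectable main effects, $m\ge s$ interactions and an incoherent design, the algorithm has squared prediction error of order at most $s\log p+m\log(s^2/m)$. For exact minimizers we determine, up to constants, the whole tradeoff between the size of a penalty and its risk. The best penalty built from $p^{k+1}$ low dimensional convex pieces has worst case risk of order $m\log(s^2/m)+\tau_k\log p$, where $\tau_k$ is a covering number of the interaction graph whose largest value we compute. Adding one term to the VANISH penalty attains this rate. Penalties of polynomial size therefore gain at most a constant factor over the Lasso, and with sparse interactions nearly exponentially many pieces can be needed to match the algorithm. No complexity assumption is used.

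*Some key words:* Interactions; Heredity structure; Coordinate descent; Convex regularization; Extended formulations

## 1 Introduction

Many procedures are now available for fitting the two-way interaction model,

$$Y=\sum_{j=1}^p\beta_j^*X_j+\sum_e\beta_e^*X_e+\epsilon=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$

where $e$ ranges over pairs of predictors and all columns have unit length. Most assume heredity, meaning that an interaction is present only if both of its main effects are. For model (1), the VANISH criterion of Radchenko and James (2010) is $\frac12\|Y-X\beta\|^2+P(\beta)$, with

$$P(\beta)=\lambda_1\sum_j\|\beta_{(j)}\|+\lambda_2\sum_e|\beta_e|.\tag{2}$$

Here $\beta_{(j)}$ collects $\beta_j$ and all $\beta_e$ with $j\in e$. Later convex proposals include hierNet (Bien *et al.*, 2013), glinternet (Lim and Hastie, 2015), FAMILY (Haris *et al.*, 2016) and GRESH (She *et al.*, 2018).

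Suppose there are $s$ main effects and $m\ge s$ interactions, with $s$ at most a small power of $p$. The Lasso ignores heredity and has squared prediction error of order $m\log p$. The minimax rate under heredity is

$$s\log p+m\log(s^2/m)\tag{3}$$

(She *et al.*, 2018; Ye and Yang, 2019). Thus the benefit of heredity is that interactions need not cost $\log p$ each. However, the guarantees for convex hierarchical penalties in Zhao and Leng (2016) and She *et al.* (2018) are of the Lasso order.

One result points the other way. In Theorem 2 of Radchenko and James (2010), the condition that makes $\lambda_2$ dominate the noise involves the logarithm of the number of true main effects, with no $\log p$. That theorem concerns the output of a coordinate descent algorithm which, as its authors observe, need not minimize the criterion. This suggests a question. Is the failure to minimize essential, or could a better convex criterion replace the algorithm?

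We answer it by finding the optimal risk of convex criteria of every size. The lower bound allows latent variables, constraints, asymmetric penalties and dependence on the design.

Earlier lower bounds have a different scope. Oymak *et al.* (2015) treat combinations of given norms, while Chandrasekaran and Jordan (2013) and Wang *et al.* (2015) treat particular hierarchies of relaxations. Celentano and Montanari (2022) find a barrier for convex penalties in proportional asymptotics, in which size plays no role. Bounds for all formulations of a given size are known for combinatorial problems (Kothari *et al.*, 2017; Brown-Cohen and Raghavendra, 2020; Kothari and Lin, 2026; Pelleriti and Pokutta, 2026), but these concern optimal values rather than estimation error.

Our lower bound borrows three ideas. The first is the opposition between noise barrier and large signal bias in Bellec (2018). The others are pseudo-calibration (Barak *et al.*, 2019) and blockwise-dense decomposition (Göös *et al.*, 2016), which Brown-Cohen and Raghavendra (2020) combined for random constraint satisfaction problems. We weight the decomposition by the interaction graph, which is what makes the bound sharp.

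Section 2 defines the criteria and the algorithm. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. Proofs are in the appendices.

## 2 Methodology

### 2.1 Optimization Criteria

A *convex criterion of size $N$ and width $r$* has the form

$$\tfrac12\|Y-XA_0v\|^2+G(v),\qquad G(v)=\sum_{i=1}^Ng_i(A_iv).\tag{4}$$

The vector $v$ may have any finite dimension. The maps $A_0,\dots,A_N$ are affine, and each *piece* $g_i:\mathbb R^r\to(-\infty,\infty]$ is an arbitrary convex function. These objects may depend on anything except $Y$. We require a finite minimum to be attained for every $Y$, and put $\hat\beta=A_0\hat v$ for a minimizer $\hat v$.

A Euclidean norm in $d$ variables takes $d+1$ pieces of width three. One imposes $t_1\ge|x_1|$ and $t_i\ge(t_{i-1}^2+x_i^2)^{1/2}$, and penalizes $t_d$. Other $\ell_q$ norms are handled in the same way. Hence the five convex methods above have size $O(p^2)$ and width three. Linear, second-order cone and exponential cone programs also have width three.

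Comparing $\hat v$ with points on the segment towards $v$ gives

$$G(v)-G(\hat v)\ge\langle Y-X\hat\beta,\;XA_0v-X\hat\beta\rangle.\tag{5}$$

Two applications of (5) show that $X\hat\beta$ is unique and is a 1-Lipschitz function of $Y$.

### 2.2 A Covering Penalty

The *interaction graph* of $\beta$ has an edge for each nonzero $\beta_e$. For a set $T$ of predictors write $w(T)=\sum_{e\subseteq T}w_e$. Let $\mathcal W_k$ consist of the weights $w_e\ge0$ such that $w(T)\le|T|$ whenever $|T|\le k$. For a graph $F$ define

$$\tau_k(F)=\max_{w\in\mathcal W_k}\sum_{e\in F}w_e.$$

By linear programming duality, this is the least cost of fractionally covering the edges of $F$ by sets of at most $k$ vertices, where a set costs its cardinality. In particular, $\tau_k(F)$ is at least the number of non-isolated vertices. Every $w\in\mathcal W_k$ has $w_e\le2$, and averaging over subsets of size $k$ gives

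$$w(T)\le\frac{|T|(|T|-1)}{k-1}\le\frac{2|T|^2}{k},\qquad |T|\ge k.\tag{6}$$

The corresponding norm on the interactions is

$$\Omega_k(\beta)=\min\sum_{2\le|T|\le k}|T|^{1/2}\|v^{(T)}\|=\max_{w\in\mathcal W_k}\sum_e|\beta_e|\sqrt{w_e}.\tag{7}$$

The minimum is over decompositions $(\beta_e)=\sum_Tv^{(T)}$, with $v^{(T)}$ supported on pairs inside $T$. This is a latent Group Lasso norm written in its primal and dual forms (Jacob *et al.*, 2009). The connection between such norms and fractional covers is due to Obozinski and Bach (2012). We propose the penalty

$$P_k(\beta)=P(\beta)+\lambda_3\Omega_k(\beta).\tag{8}$$

The vectors $v^{(T)}$ have at most $2p^k$ coordinates in total. So for large $p$ this penalty has width three and size at most $p^{k+1}$.

### 2.3 Fitting by Coordinate Descent

We study the path algorithm of Radchenko and James (2010), with exact coordinate updates and no least squares refit.

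**Path Algorithm**

0. Choose $t_0>\dots>t_J=1$ with $t_i\ge t_{i-1}/2$ and $t_0\lambda_1\ge\|X^TY\|_\infty$. Start at $\beta=0$.
1. For $i=1,\dots,J$, cycle through the coordinates, minimizing $\frac12\|Y-X\beta\|^2+t_iP(\beta)$ over each in turn. Pass any limit point to the next stage.
2. Return the last limit point, $\hat\beta^{\rm cd}$.

The algorithm can stall because it tests the interactions of an inactive predictor one at a time. The exact minimizer responds to their combined effect.

## 3 Theory

Fix $0<\alpha\le1$. Throughout we assume that

$$\max_{a\ne a'}|X_a^TX_{a'}|\le p^{-\alpha},\qquad 3\le s\le p^{\alpha/400},\qquad s\le m\le\binom s2,\qquad 2\le k\le s,\tag{9}$$

where $a$ and $a'$ index main effects and interactions. We also assume that $p$ exceeds a constant depending on $\alpha$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha$.

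For i.i.d. bounded, centered predictors and their products, Hoeffding's inequality gives the first condition with high probability once $n\gg p^{2\alpha}\log p$. Thus $p$ may be any fixed power of $n$. Note that a coefficient of order one on the usual scale is of order $\sqrt n$ on ours.

Let $\mathcal H_b$ be the set of hereditary vectors with at most $m$ interactions and at most $s$ main effects, each nonzero main effect being at least $b$ in absolute value. Let $\mathcal C_k$ be the class of convex criteria of size at most $p^{k+1}$ and width at most $p^{\alpha/400}$.

### 3.1 The Stalled Algorithm

**Theorem 1** *Set $\lambda_1=10\sqrt{\log p}$, $\lambda_2=\{32\log(2s^2/m)\}^{1/2}$ and $b=100\sqrt{\log p}$. For every $\beta^*\in\mathcal H_b$, with probability at least $1-4/p$,*

$$\|X(\hat\beta^{\rm cd}-\beta^*)\|^2\le C\{s\log p+m\log(s^2/m)\}.$$

As in Radchenko and James (2010), the reason is that no noise predictor ever enters the path.

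The exact minimizer behaves very differently at the same tuning parameters. With orthonormal columns, its stationarity conditions give

$$\|\hat\beta-\beta^*\|\ge\Big\{\sum_e(|X_e^T\epsilon|-\lambda_2)_+^2\Big\}^{1/2}-\lambda_1\sqrt{2p}.$$

For fixed $s$ its squared error is therefore of order $p^2$, against $\log p$ for the algorithm. We next determine how far retuning or redesigning the criterion can help.

### 3.2 Exact Minimizers

Write $\ell=1+\log(s/k)$ and

$$\delta_k=\frac1k+\frac1\ell\log\Big(1+\frac{\ell s^2}{km}\Big).$$

**Theorem 2** *For every $b\ge0$,*

$$\inf_{\mathcal C_k}\ \sup_{\beta^*\in\mathcal H_b}E\|X(\hat\beta-\beta^*)\|^2\ \asymp\ m\{\log(s^2/m)+\delta_k\log p\},\tag{10}$$

*and penalty (8) attains this rate.*

Thus $\delta_k$ is the fraction of the Lasso's $\log p$ that each interaction must still pay. For bounded $k$ the rate is $m\log p$, so the logarithmic gap in She *et al.* (2018) cannot be closed at polynomial size. At $k=s$ we have $\delta_k\asymp s/m$, and (10) becomes (3).

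Theorem 2 follows from two sharper results, which apply to individual graphs.

**Theorem 3** *In (8) set $\lambda_1=10(\log p+m/s)^{1/2}$ and $\lambda_3=8(\log p+km/s^2)^{1/2}$, with $\lambda_2$ as in Theorem 1. If $\beta^*\in\mathcal H_0$ has interaction graph $F$, then*

$$E\|X(\hat\beta-\beta^*)\|^2\le C\{s\log p+m\log(s^2/m)+\tau_k(F)\log p\}.$$

A *template* is a vector $\beta\in\mathcal H_0$ that involves only the predictors in $[s]=\{1,\dots,s\}$. A *placement* is an injection $\phi:[s]\to[p]$, and $\beta^\phi$ denotes the template relabeled by $\phi$.

**Theorem 4** *Fix a template with $\|\beta\|\ge\sqrt n$ and a criterion in $\mathcal C_k$. For all but a fraction $p^{-\alpha/16}$ of placements, if $\beta^*=\beta^\phi$ then, for every $x\ge0$,*

$$\Pr\Big\{\|X(\hat\beta-\beta^*)\|\le c\sqrt{\log p}\,\frac{\Omega_k(\beta)}{\|\beta\|}-C\sqrt m-x\Big\}\le\exp(-x^2/2).$$

The criterion may be designed with full knowledge of the template. The condition on $\|\beta\|$ asks only for an overall signal to noise ratio of at least about one.

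**Corollary 1** *Let $F$ be a graph on $[s]$ with at most $m$ edges and $\tau_k(F)\ge s$. Let $R_k(F)$ be the left side of (10), with the supremum restricted to vectors whose interaction graph lies in a copy of $F$. Then*

$$c\,\tau_k(F)\log p-Cm\ \le\ R_k(F)\ \le\ C\{\tau_k(F)\log p+m\log(s^2/m)\}.$$

The condition $\tau_k(F)\ge s$ holds whenever $F$ has no isolated vertex. To obtain Theorem 2 it remains to find the worst graph.

**Proposition 1** *The maximum of $\tau_k(F)$ over graphs with $s$ vertices and at most $m$ edges is of order $m\delta_k$.*

Related extremal results on small dense subgraphs appear in Janzer *et al.* (2024).

### 3.3 Separation

**Corollary 2** *Let $p\to\infty$ with $\log s=o(\log p)$, $m/s\to\infty$ and $k\le s^3/m^2$. There is a template, with all nonzero coefficients equal to $\sqrt n$, for which the following hold with probability tending to one.*

*(a) At every placement, the algorithm of Theorem 1 has squared prediction error $o(m\log p)$.*

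*(b) Any given criterion in $\mathcal C_k$ has squared prediction error at least $cm\log p$, at all but a vanishing fraction of placements.*

By a union bound in Theorem 4, part (b) remains true if the data are used to choose among $p^{\alpha/32}$ criteria, for example along a grid of tuning parameters.

## 4 Examples

Table 1 evaluates (10) in several settings. In the two middle rows $s\to\infty$ with $a,\kappa\in(0,1)$ fixed, and the constants may depend on $a$ and $\kappa$.

| Interactions | Size parameter | Best convex risk |
|---|---|---|
| any $m$ | $k$ bounded | $m\log p$ |
| $m=\binom s2$ | any $k$ | $s^2(1+k^{-1}\log p)$ |
| $m\asymp s^{1+a}$ | $k\asymp s^\kappa$, $\kappa<1-a$ | $m\log p$ |
| $m\asymp s^{1+a}$ | $k\asymp s^\kappa$, $\kappa>1-a$ | $m\log s+(s^2/k)\log p$ |
| any $m$ | $k=s$ | $s\log p+m\log(s^2/m)$ |

Table 1: *Order of the optimal risk in $\mathcal C_k$.*

When all active predictors interact, the risk falls steadily with $k$ and reaches (3) at $k\asymp\min(s,\log p)$.

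Sparse interactions are harder to exploit. If $m\asymp s\log s$, no criterion improves on the Lasso rate while $k$ is at most of order $s/\log^2s$. For comparison, listing every possible set of active predictors takes at most $p^s$ entries.

The shape of the graph also matters. Disjoint cliques of size $d$ have $\tau_k=s$ as soon as $k\ge d$. Other graphs with the same numbers of vertices and edges have $\tau_k\asymp sd$ up to $k\asymp s/d^2$.

## 5 Discussion

The possibility that coordinate descent stalls is usually viewed as a defect of non-separable penalties. For VANISH it is what delivers the statistical benefit of heredity. The algorithm acts like a procedure that admits interactions after their main effects, such as that of Hao *et al.* (2018). A small convex criterion cannot imitate this, however strong the main effects are known to be.

The results have limits. The lower bound concerns the penalized fit itself and does not apply to a subsequent refit. The width restriction excludes penalties such as the nuclear norm of the full interaction matrix. Our tuning parameters use $s$ and $m$. We have not treated strongly correlated designs or $p$ superpolynomial in $n$. Finally, the exponent $\alpha/400$ was chosen for convenience, so the theorems describe rates and do not predict performance at moderate $p$.

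## A Proof of Theorem 3

By (9) and Gershgorin's theorem, any set of at most $p^\alpha/2$ columns has Gram eigenvalues in $[1/2,3/2]$. We use this fact throughout.

Let $S$ be the set of true main effects. Let $I$ index these effects and all pairs inside $S$, so $|I|\le s^2$. Let $O$ index the pairs disjoint from $S$. Put $z=X^T\epsilon$ and $\tilde z_e={\rm sign}(z_e)(|z_e|-\lambda_2/2)_+$.

For a set $\mathcal E$ of at most $s^2$ pairs, $z_{\mathcal E}$ has covariance at most twice the identity. Jensen's inequality therefore gives, with $Z$ standard normal,

$$E\exp\Big(\frac18\sum_{\mathcal E}\tilde z_e^2\Big)\le\Big[E\exp\Big\{\frac18\big(2Z^2-\lambda_2^2/4\big)_+\Big\}\Big]^{|\mathcal E|}\le\big\{1+\sqrt2\exp(-\lambda_2^2/32)\big\}^{|\mathcal E|}\le\exp(|\mathcal E|m/s^2).$$

So $\sum_{\mathcal E}\tilde z_e^2\le8(|\mathcal E|m/s^2+x)$ except with probability $\exp(-x)$. By union bounds, with probability at least $1-4/p$,

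$$\|z\|_\infty^2\le6\log p,\qquad \sum_{e\subseteq S}\tilde z_e^2\le8(m+\log p),\tag{11}$$

$$z_j^2+\sum_{j'\in S}\tilde z_{jj'}^2\le\frac{\lambda_1^2}4\quad(j\notin S),\qquad \sum_{e\subseteq T}\tilde z_e^2\le\frac{\lambda_3^2}4|T|\quad(|T|\le k).\tag{12}$$

Write $h=\hat\beta-\beta^*$ and

$$R=\lambda_1\sum_{j\notin S}\|h_{(j)}\|+\lambda_2\sum_{e\not\subseteq S}|h_e|+\lambda_3\Omega_k(h_O).$$

Then $\langle z_{I^c},h_{I^c}\rangle\le R/2$. Indeed, the middle term of $R$ absorbs $z_e-\tilde z_e$. By (12), the first term absorbs the inactive main effects and the $\tilde z_e$ on pairs with exactly one end in $S$. The last term absorbs $\tilde z_O$, by (7) and (12).

Two members of $\mathcal W_k$ supported on disjoint vertex sets have their sum in $\mathcal W_k$. Hence (7) and the Cauchy–Schwarz inequality give

$$\Omega_k(\hat\beta)\ge\Omega_k(\hat\beta_F)+\Omega_k(h_O)\ge\Omega_k(\beta^*)-\sqrt{\tau_k(F)}\,\|h_I\|+\Omega_k(h_O).$$

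We also have

$$\sum_{j\in S}\big(\|\hat\beta_{(j)}\|-\|\beta^*_{(j)}\|\big)\ge-\sqrt{2s}\,\|h_I\|,\qquad \sum_{e\subseteq S}\big(|\hat\beta_e|-|\beta_e^*|\big)\ge\sum_{e\subseteq S}|h_e|-2\sqrt m\,\|h_I\|.$$

By (5), $\|Xh\|^2\le\langle z,h\rangle+P_k(\beta^*)-P_k(\hat\beta)$. Combining these bounds with (11) yields

$$\|Xh\|^2+R/2\le K\|h_I\|,\tag{13}$$

where

$$K=\sqrt{6s\log p}+\sqrt{8(m+\log p)}+\lambda_1\sqrt{2s}+2\lambda_2\sqrt m+\lambda_3\sqrt{\tau_k(F)}.$$

By (6), $\tau_k(F)km/s^2\le2m$. Thus $K^2$ is bounded by a multiple of the claimed rate, and in particular by $Cs^2\log p$.

Next, (13) gives $\|h_{I^c}\|_1\le R\le2K\|h_I\|$. Therefore

$$\langle Xh_I,Xh\rangle\ge\big(\tfrac12-2p^{-\alpha}sK\big)\|h_I\|^2\ge\tfrac14\|h_I\|^2.$$

It follows that $\|h_I\|\le5\|Xh\|$, and then $\|Xh\|\le5K$. Since $\|Xh\|$ is 1-Lipschitz in $\epsilon$ and has median at most $5K$, Gaussian concentration gives $E\|Xh\|^2\le50K^2+2$. ∎

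## B Proof of Theorem 1

Keep the notation of Appendix A and work on event (11). Then $\|z\|_\infty\le\lambda_1/4$. Also $\lambda_2\le\lambda_1$, so $P$ is $3\lambda_1$-Lipschitz for the $\ell_1$ norm.

Each update lowers the criterion by at least half the squared step. The steps therefore tend to zero, and the iterates are bounded. By continuity, every limit point is a coordinatewise minimum. The starting point is a coordinatewise minimum at level $t_0$.

Suppose $\beta^*+h$ is a coordinatewise minimum at level $t\ge1$ and is supported on $I$. Each column has inner product at most $3t\lambda_1$ with the residual, in absolute value. Hence $\|X_I^TXh\|_\infty\le4t\lambda_1$, and diagonal dominance gives

$$\|h\|_\infty\le8t\lambda_1.\tag{14}$$

Now pass to the next level $t'\ge t/2$, and put $u=st'\lambda_1$. The starting error has norm at most $16u$. On vectors supported on $I$, the criterion equals a constant, plus $\frac12\|Xh\|^2$, plus a term bounded in absolute value by $4u\|h\|$. As long as the iterates stay on $I$, descent implies

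$$\tfrac14\|h\|^2-4u\|h\|\le\tfrac34(16u)^2+64u^2,$$

so $\|h\|\le41u$. For $a\notin I$, the absolute inner product of $X_a$ with the residual is then at most

$$\lambda_1/4+41p^{-\alpha}s^2t'\lambda_1<t'\lambda_1.$$

Such a coordinate belongs to a group $\beta_{(j)}$, with $j\notin S$, that is entirely zero. Its threshold for entry is thus at least $t'\lambda_1$, and it stays at zero. By induction, the whole path is supported on $I$.

At $t=1$, inequality (14) and $b>8\lambda_1$ show that every true main effect has a nonzero estimate. Near $\hat\beta^{\rm cd}$, the criterion restricted to $I$ is then a differentiable convex function plus a separable one. So the coordinatewise minimum minimizes this restricted criterion. The derivation of (13) applies with $R=0$ and $\lambda_3=0$, and needs only (11). It gives $\|Xh\|\le\sqrt2K$, as required. ∎

## C Proof of Theorem 4

Set $L=\lfloor p^{\alpha/3}\rfloor\ge p^{\alpha/4}$. Given disjoint blocks $J_1,\dots,J_s$ of $L$ predictors each, consider the placements in $\Phi=J_1\times\dots\times J_s$. Let $\mathcal J$ index the main effects in the blocks and the pairs that join different blocks. Since $|\mathcal J|\le(sL)^2\le p^\alpha/2$, their Gram matrix $\Sigma$ has eigenvalues in $[1/2,3/2]$. In particular $n\ge L^2$.

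The next result constructs a signed average of placements that correlates with the noise, yet looks like an ordinary average to each piece of the penalty. From here on $z$ denotes a standard normal vector indexed by $\mathcal J$.

**Proposition 2** *Fix a template $\beta$, a set $\Phi_0\subseteq\Phi$ with $|\Phi_0|\ge L^{-1/4}|\Phi|$, and maps $x_1,\dots,x_M:\Phi_0\to\mathbb R^{r+1}$, where $M\le2p^{k+1}$ and $r\le p^{\alpha/400}$. With probability at least $0.9$ there are real weights $\pi(\phi)$ on $\Phi_0$, depending only on $z$ and summing to one, such that*

$$\sum_\phi\pi(\phi)x_i(\phi)\in{\rm conv}\,x_i(\Phi_0)\quad\text{for all }i,\tag{15}$$

$$\sum_\phi\pi(\phi)\langle z,\beta^\phi\rangle\ge c_1\sqrt{\log p}\,\Omega_k(\beta)-C_1\sqrt m\,\|\beta\|.\tag{16}$$

*The constants $c_1,C_1>0$ depend only on $\alpha$.*

Put $\rho=c\sqrt{\log p}\,\Omega_k(\beta)/\|\beta\|-C\sqrt m$, with $c\le1$. We may assume $\rho\ge0$. As $\Omega_k(\beta)\le\sqrt{2m}\|\beta\|$, we have $\rho\le L\le\sqrt n\le\|\beta\|$.

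Call a placement *good* if $\|X(\hat\beta-\beta^\phi)\|\le\rho$ with probability at least $1/2$. At any other placement the conclusion follows from Gaussian concentration. Suppose, for a contradiction, that a fraction at least $L^{-1/4}$ of placements are good. By averaging over random blocks, we can choose blocks for which the good set $\Phi_0\subseteq\Phi$ has at least this density.

Write $\theta^\phi=X\beta^\phi$ and fix $\psi\in\Phi_0$. Note that $\|\theta^\phi-\theta^\psi\|\le3\|\beta\|$. For each $\phi\in\Phi_0$, choose a noise value $\epsilon^\phi$, with minimizer $v^\phi$ and fitted vector $\theta^\phi+u^\phi$, such that

$$\|u^\phi\|\le\rho,\qquad\|\epsilon^\phi\|\le3\sqrt n,\qquad\langle\epsilon^\phi,\theta^\phi-\theta^\psi\rangle\le3\|\beta\|.$$

This is possible because the three conditions fail with probabilities at most $1/2$, $1/9$ and $0.16$.

Apply Proposition 2 to the following maps:

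- $(A_iv^\phi,g_i(A_iv^\phi))$ for $1\le i\le N$;
- $(y,y^2)$ for each coordinate $y$ of $\beta^\phi$, and for each coordinate $y$ of $u^\phi$ in an orthonormal basis of the column space of $X$;
- $G(v^\phi)$ and $\|u^\phi\|^2$.

There are at most $N+2p^2+2\le2p^{k+1}$ of them. Let $\bar v,\bar\beta,\bar u$ be the $\pi$-weighted sums of $v^\phi,\beta^\phi,u^\phi$. The epigraphs of $g_i$ and of $y^2$ are convex, so (15) gives Jensen's inequality for each of these functions under $\pi$. Summing these inequalities and applying (15) to the last two maps, we obtain

$$G(\bar v)\le\max_{\Phi_0}G(v^\phi),\qquad\|\bar\beta\|\le\|\beta\|,\qquad\|\bar u\|\le\rho.\tag{17}$$

Now take fresh noise $\epsilon$, coupled to $z$ so that $X_{\mathcal J}^T\epsilon=z/\sqrt2+z'$, where $z'\sim N(0,\Sigma-\frac12{\rm Id})$ is independent of $z$. For the response $\theta^\psi+\epsilon$, let $v'$ be a minimizer, with fitted vector $\theta^\psi+u'$. With positive probability, Proposition 2 applies and

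$$\|u'\|\le\rho,\quad\|\epsilon\|\le3\sqrt n,\quad\langle z',\bar\beta\rangle\ge-3\|\beta\|,\quad\langle\epsilon,\theta^\psi\rangle\le3\|\beta\|,$$

since the failure probabilities total at most $0.1+1/2+1/9+0.02$.

Let $\phi$ attain the maximum in (17). Using (5) once at $v'$ and once at $v^\phi$,

$$\langle\epsilon-u',X\bar\beta-\theta^\psi+\bar u-u'\rangle\le G(\bar v)-G(v')\le\langle\epsilon^\phi-u^\phi,\theta^\phi-\theta^\psi+u^\phi-u'\rangle.$$

On each side, the terms containing a fitting error total at most $6\sqrt n\rho+3\|\beta\|\rho+2\rho^2\le11\rho\|\beta\|$ in absolute value. Hence $\langle\epsilon,X\bar\beta-\theta^\psi\rangle\le(3+22\rho)\|\beta\|$, and so

$$\langle z,\bar\beta\rangle\le\sqrt2\,(9+22\rho)\|\beta\|.$$

This contradicts (16) when $c$ is small enough and $C$ is large enough. ∎

## D Proof of Proposition 2

Put $\eta=1/100$ and $D=\lceil120k/\alpha\rceil$. Then $s+1\le L^\eta$, $r+2\le L^\eta$ and $L^{D/15}\ge p^{k+2}$. For $\mathcal A\subseteq\Phi$, let $\Pr_{\mathcal A}$ and ${\rm av}_{\mathcal A}$ denote probability and average over a uniform element of $\mathcal A$.

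**Step 1: a truncated likelihood ratio.** Let $w$ attain the maximum in (7), and set

$$\mu_e^2=\frac{k}{1200D}\,w_e\log L.$$

Let $F_1$ consist of the pairs with $\beta_e\ne0$ and $\mu_e\ge1$. For $e\in F_1$, put $Q_e=1/\Pr\{N(0,1)\ge\mu_e\}$. Mills' inequality gives $2\le Q_e\le\exp(3\mu_e^2)$. Let $Q(T)$ be the product of $Q_e$ over the edges of $F_1$ inside $T$. By (6), $w(T)\le4D|T|/k$ for $|T|\le2D$, so

$$Q(T)\le L^{\eta|T|},\qquad|T|\le2D.\tag{18}$$

Define

$$\xi_e(\phi)=Q_e\,1\{{\rm sign}(\beta_e)z_{\phi(e)}\ge\mu_e\}-1.$$

This variable is centered, with $1+\xi_e\ge0$ and $1+|\xi_e|\le Q_e$. For $H\subseteq F_1$, write $V(H)$ for its vertex set and $\xi_H=\prod_{e\in H}\xi_e$. Set

$$\Lambda(\phi)=\sum_{H\subseteq F_1:\ |V(H)|\le D}\xi_H(\phi).$$

The sum of the supremum norms of its terms is at most

$$\sum_{|T|\le D}Q(T)\le(s+1)^DL^{\eta D}\le L^{2\eta D}.\tag{19}$$

**Step 2: decomposing a set of placements.** Call a nonempty $\mathcal A\subseteq\Phi$ *spread, with core $T$*, if $|T|\le D/2$, the restriction $\phi_T$ is constant on $\mathcal A$, and

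$$\Pr\nolimits_{\mathcal A}(\phi_W=y)\le L^{-|W|/2}\Big\{\frac{Q(T)}{Q(T\cup W)}\Big\}^2\tag{20}$$

for all $y$ and all $W\subseteq[s]\setminus T$ with $|W|\le D$.

Every $\mathcal A$ of density at least $L^{-D/5}$ has a spread subset. To see this, choose $T$ and $y$, with $|T|\le2D$, to maximize

$$\Pr\nolimits_{\mathcal A}(\phi_T=y)\,L^{|T|/2}Q(T)^2.$$

The maximum is at least one, as $T=\emptyset$ is allowed. By (18) it is at most $L^{D/5-0.48|T|}$, so $|T|\le D/2$. Maximality then gives (20) for $\{\phi\in\mathcal A:\phi_T=y\}$.

Removing such subsets repeatedly, we partition any $\mathcal A$ into at most $L^s$ spread sets and a remainder of density below $L^{-D/5}$. The partition does not depend on $z$. The set $\Phi_0$ is itself spread with empty core, since

$$\Pr\nolimits_{\Phi_0}(\phi_W=y)\le L^{1/4-|W|}\le L^{-3|W|/4},\qquad W\ne\emptyset.\tag{21}$$

**Step 3: near positivity.** Let $\mathcal A$ be spread with core $T$, and group the terms of $\Lambda$ according to $W=V(H)\setminus T$.

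If $|W|\le D/2$, the truncation has no effect. The group then sums to $\Lambda_T\gamma_W(\phi_W)$, where

$$\Lambda_T=\prod_{e\in F_1,\,e\subseteq T}(1+\xi_e)\ge0$$

and $\gamma_W$ is the sum of the terms of the group that have no edge inside $T$. If $|W|>D/2$, write the group sum as $Q(T)\gamma_W(\phi_W)$. In both cases $|\gamma_W|\le Q(T\cup W)/Q(T)$. Also $\gamma_\emptyset=1$.

Put $Z_W={\rm av}_{\mathcal A}\gamma_W$. Fix $j\in W$, and split this average according to the value of $\phi_j$. Conditionally on the coordinates of $z$ that do not meet $J_j$, the parts are independent. They are also centered, because every $H$ involved has an edge at $j$. For such variables $Y_i$, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\sum_iY_i\Big\|_q\le2\sqrt q\Big(\sum_i\|Y_i\|_q^2\Big)^{1/2},\qquad q\ge2.$$

Apply this successively for each $j\in W$. Since $\sum_y\Pr_{\mathcal A}(\phi_W=y)^2$ is bounded by the right side of (20), we get

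$$\|Z_W\|_q\le(2\sqrt q\,L^{-1/4})^{|W|}.$$

Take $q=L^{1/10}$. By Markov's inequality, $|Z_W|\le(4L^{-1/5})^{|W|}$ for all $W$, except with probability $2^{s-q}$. There are at most $s^i$ sets of size $i$, and $4sL^{-1/5}\le L^{-1/6}$. Therefore

$${\rm av}_{\mathcal A}\Lambda=\Lambda_T(1+\zeta)+\zeta',\qquad|\zeta|\le2L^{-1/6},\qquad|\zeta'|\le2L^{\eta D/2-D/12}\le L^{-D/14}.$$

In particular, ${\rm av}_{\Phi_0}\Lambda\in[1/2,2]$ with probability $1-o(1)$. For an arbitrary fixed $\mathcal A$, Step 2 and (19) give

$$\frac1{|\Phi|}\sum_{\phi\in\mathcal A}\Lambda(\phi)\ge-L^{-D/14}-L^{-D/5+2\eta D}\ge-L^{-D/15},\tag{22}$$

except with probability $L^s2^{s-q}$.

**Step 4: condition (15).** Halfspaces in $\mathbb R^{r+1}$ have VC dimension $r+2$. By Sauer's lemma, there are at most $M(L^s+1)^{r+2}$ sets of the form $\{\phi\in\Phi_0:f(x_i(\phi))>t\}$ with $f$ affine. The logarithm of this number is $O(L^{2\eta}\log p)=o(q)$. So with probability $1-o(1)$, (22) holds for all these sets.

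Define $\pi_0=\Lambda/\sum_{\Phi_0}\Lambda$ on $\Phi_0$. It gives each such set mass at least $-2L^{1/4-D/15}$, which is at least $-1/\{M(r+2)\}$. Let $f$ be affine and nonnegative on $x_i(\Phi_0)$, with maximum $f^*$ there. Integrating over $t\in[0,f^*]$,

$$\sum_\phi\pi_0(\phi)f(x_i(\phi))\ge-\frac{f^*}{M(r+2)}.$$

Choose a simplex of maximal volume, within the affine hull of $x_i(\Phi_0)$, whose vertices lie in $x_i(\Phi_0)$. Let $\nu_i$ be uniform on one preimage of each vertex. By maximality, every point of $x_i(\Phi_0)$ has barycentric coordinates in $[-1,1]$. Hence $\sum_\phi\nu_i(\phi)f(x_i(\phi))\ge f^*/(r+2)$. Set

$$\pi=\frac12\pi_0+\frac1{2M}\sum_{i=1}^M\nu_i.$$

Every such $f$ is then nonnegative at $\sum_\phi\pi(\phi)x_i(\phi)$. The separating hyperplane theorem gives (15).

**Step 5: condition (16).** Put $\Psi(\phi)=\Lambda(\phi)\langle z,\beta^\phi\rangle$. Only single edges $H$ contribute to its mean $\Gamma$, so

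$$\Gamma\ge\sum_{e\in F_1}|\beta_e|\mu_e\ge c\sqrt{\log p}\,\Omega_k(\beta)-\sqrt m\,\|\beta\|,\qquad\Gamma\ge0.$$

Suppose $\phi$ and $\phi'$ agree exactly on $U$. Then $\Psi(\phi)$ and $\Psi(\phi')$ are conditionally independent given the coordinates of $z$ inside $\phi(U)$. If $U=\emptyset$ they are independent.

Regard an index $a$ as a set of one or two vertices. The conditional mean of $\xi_H(\phi)z_{\phi(a)}$ vanishes unless $V(H)\subseteq U\cup a$. By (18), or by (19) when $|U|+2>2D$, the conditional mean of $\Psi(\phi)$ thus has $L_2$ norm at most $\|\beta\|_1L^{\eta(|U|+2)}$. Using (21) and $\|\beta\|_1\le s\|\beta\|$,

$${\rm Var}({\rm av}_{\Phi_0}\Psi)\le s^2\|\beta\|^2\sum_{i\ge1}s^iL^{-3i/4+2\eta(i+2)}\le L^{-1/2}\|\beta\|^2.$$

So with probability $1-o(1)$ we have ${\rm av}_{\Phi_0}\Psi\ge\Gamma-\|\beta\|$, and the $\pi_0$-average of $\langle z,\beta^\phi\rangle$ is at least $\Gamma/2-2\|\beta\|$.

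The measures $\nu_i$ are deterministic. The average of $\langle z,\beta^\phi\rangle$ under $M^{-1}\sum_i\nu_i$ is therefore centered normal with variance at most $\|\beta\|^2$, and is at least $-2\|\beta\|$ with probability above $0.97$. The left side of (16) is then at least $\Gamma/4-2\|\beta\|$. For large $p$, all the required events hold together with probability at least $0.9$. ∎

## E Proof of Proposition 1

Put $\omega=km/s^2$, $x=\ell/\omega$ and $\Delta=\ell/\log(1+x)$, so that $\delta_k=1/k+1/\Delta$. We have

$$\sqrt{1+x}\le\Delta/\omega\le1+x,\qquad 1/2\le\Delta\le2m/s.\tag{23}$$

The first pair of inequalities is the usual bound on $x/\log(1+x)$. The lower bound on $\Delta$ follows from $\omega\ge k/s=\exp(1-\ell)$. The upper bound follows by concavity, since $\log(1+x)\ge(s/m)\log(1+s/k)\ge s\ell/(2m)$.

**Lower bound.** The constant weight $2/(k-1)$ belongs to $\mathcal W_k$, so the maximum is at least $2m/k$.

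Next include each pair in $[s]$ independently with probability $m/s^2$. By Chernoff's bound and (23), a given set of $t\le k$ vertices spans at least $8\Delta t$ edges with probability at most

$$\{t\omega/(k\Delta)\}^{8\Delta t}\le(t/k)^t\exp(-4\ell t).$$

There are at most $(k/t)^t\exp(\ell t)$ such sets. So with probability above $0.9$, the weight $1/(8\Delta)$ on the edges belongs to $\mathcal W_k$. The number of edges has mean at least $m/3\ge1$, and is at least $m/6$ with probability at least $1/2$. Deleting any edges in excess of $m$ leaves a graph with $\tau_k\ge m/(48\Delta)$.

**Upper bound.** If $\Delta<2$, use $\tau_k\le2m$. If $x\le1$, then (6) and (23) give $\tau_k\le2m/\omega\le4m/\Delta$. Otherwise put

$$q=\lfloor\min(k,\Delta)/2\rfloor\ge1,\qquad g=\lceil m/(sq)\rceil,$$

so that $m/s\le qg\le s$. Assign each edge of $F$ to one of its ends, and so partition $F$ into at most $2s$ stars with at most $qg$ edges each. For each star, fix $q$ disjoint sets of $g$ vertices whose union contains its leaves.

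Let $U$ include each vertex independently with probability $k/s$. A star is *hit* if $U$ meets all $q$ of its sets. This has probability $\sigma^q$, where $\sigma=1-(1-k/s)^g$ satisfies

$$gk/s\ge\sigma\ge\tfrac12\min(1,\omega/\Delta)\ge(1+x)^{-2}.$$

Thus $\sigma^q\ge\exp(-\ell)\ge k/(3s)$. Let $V$ be the set of centers of the stars that are hit. Each edge of $F$ joins $U$ to $V$ with probability at least $(k/s)\sigma^{q-1}\ge\sigma^q/g$.

Take $w\in\mathcal W_k$, and split $U$ and $V$ into parts of size at most $\lfloor k/2\rfloor$. The edges joining $U$ to $V$ have total weight at most

$$k(1+3|U|/k)(1+3|V|/k).$$

Given that a particular star is hit, $|U|$ has mean at most $k+q\le2k$. The display therefore has mean at most $4k+42s\sigma^q$. Consequently

$$\sum_{e\in F}w_e\le g(4k\sigma^{-q}+42s)\le54gs\le54(m/q+s)\le Cm\delta_k.\qquad∎$$

## F Proofs of Theorem 2 and the Corollaries

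For Corollary 1, the upper bound is Theorem 3. For the lower bound, let $w$ attain $\tau=\tau_k(F)$. Take $\beta_e=t\sqrt{w_e}$ on $F$ and $\beta_j=t\sqrt2$ on $[s]$, with $t\ge\max(b,\sqrt n)$. Then $\Omega_k(\beta)\ge t\tau$ and $\|\beta\|^2\le3t^2\tau$. Theorem 4 with $x=2$ gives the result.

For Theorem 2, the largest value of $\tau_k$ is at least $s$, because a cycle is allowed. The upper bound then follows from Theorem 3 and Proposition 1, while Corollary 1 gives the lower bound $cm\delta_k\log p-Cm$.

Now fix $s$ nonzero main effects, leaving an $m$-sparse vector of $\binom s2$ interactions to be estimated. Its least squares estimate is sufficient and has covariance at least $2/3$ times the identity. The minimax squared error for an $m$-sparse normal mean in dimension $d$, with unit variance, is at least $cm\{1+\log(d/m)\}$ (Birgé and Massart, 2001). Hence every estimator has worst case risk at least $cm\log(s^2/m)$. Since $s^2/m\ge2$, a weighted average of the two lower bounds proves (10).

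For Corollary 2, the condition $k\le s^3/m^2$ gives $s^2/(km)\ge\sqrt{s/k}$, so $\delta_k\ge1/4$. By Proposition 1, some graph $F$ has $\tau_k(F)\ge cm$. Give its edges and all $s$ main effects the coefficient $\sqrt n$. Since $w_e\le2$,

$$\Omega_k(\beta)/\|\beta\|\ge\tau_k(F)/(2\sqrt m)\ge c\sqrt m.$$

Theorem 4 gives part (b). Theorem 1 gives part (a), because $\sqrt n\ge L\ge100\sqrt{\log p}$. ∎
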